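# Nearly Minimax IPCW Inference on Guaranteed Individual Benefit for Every Win Rule, and the Cost of Equivalence Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivalence margins are added to win statistics so that only clinically meaningful differences count. Yet the win probability can equal one when no patient gains more than the margin. We study the guaranteed benefit, the sharp lower bound on the probability that a patient beats his or her own outcome under control. We assume independent common censoring, a known positive lower bound on the probability of full follow-up, and nothing about the outcome distributions. For every bounded measurable win rule, we determine the minimax estimation error up to logarithmic factors. One inverse-probability-of-censoring weighted (IPCW) estimator is within a factor of order $(\log n)^4$ of optimal for all rules, with $n$ patients per arm. In particular, empirical optimal transport is nearly minimax for every bounded cost. Rules that declare a win, tie or loss allow either root-$n$ estimation or no uniformly consistent estimation. For hierarchical rules on a long enough integer time grid, margins $\zeta_1,\dots,\zeta_L$ multiply the worst-case sample size for small errors by $\prod_{l<L}(2\zeta_l+1)$, up to logarithms of this product.

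## 1 Introduction

Trials with several prioritized endpoints are often summarized by win statistics (Buyse, 2010; Pocock et al., 2012). These contrast the probability $\pi_t$ that a treated patient beats an independent control with the reverse probability $\pi_c$. Cui et al. (2025) developed IPCW inference for a hierarchical rule in which endpoint $l$ is tied when two event times differ by at most a margin $\zeta_l$. The margin represents the smallest clinically important effect. They close by observing that other rules need their own methods, since no universal procedure is available.

A margin invites the question of how many patients obtain a meaningful gain. There are three obstacles to answering it.

First, $\pi_t$ compares different patients, and such comparisons can disagree with those made within patients (Hand, 1992; Even and Josse, 2025). With margins the disagreement can be total. Let $V$ be uniform on $[0,b]$, where $0<b\le 2\zeta_1$. Give a patient event times $(V,b-V)$ under control and $(V+\zeta_1,b-V+\zeta_2)$ under treatment. Every patient's two outcomes are tied, but $\pi_t=1$.

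Second, the within-patient win probability is not identified. Its sharp lower bound is an optimal transport cost. Explicit bounds exist for scalar outcomes (Makarov, 1982; Fan and Park, 2010; Côté and Wang, 2026), and Ji, Lei and Spector (2023) obtain valid confidence bounds for general costs by duality. Recent efficiency theory for censored win statistics (Li, 2026; Fang and Li, 2026) concerns the between-patient estimand.

Third, the best attainable accuracy is known only for special costs. Upper bounds follow from the entropy of the dual functions (Hundrieser, Staudt and Munk, 2024). Minimax lower bounds cover total variation (Jiao, Han and Weissman, 2018), Wasserstein distances (Niles-Weed and Rigollet, 2022; Kato and Wang, 2026) and certain smooth convex costs (Manole and Niles-Weed, 2024). A win rule is typically neither a metric nor continuous. We know of no matching bounds for a general cost.

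In this paper, we give upper and lower bounds that match, up to logarithms, for every bounded measurable rule. They depend on the rule only through one sequence of numbers, which we call its matching gaps. The main contribution is the lower bound, which needs no geometry or regularity.

Section 2 defines the estimand, the estimator and the gaps. Section 3 states the general results. Section 4 applies them to equivalence margins, Section 5 gives an example, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Guaranteed Benefit and Its IPCW-adjusted Estimator

Let $Z$ be a patient's record up to a horizon $\tau$, with values in a standard Borel space $\mathcal Z$. The record is complete at a time $M\le\tau$, a measurable function of $Z$. For $L$ event times, $Z=(T_1\wedge\tau,\dots,T_L\wedge\tau)$ and $M$ is its largest coordinate.

Each arm has $n\ge2$ patients, all independent. The law of $Z$ is $P$ under treatment and $Q$ under control. With censoring time $C$, we observe $M\wedge C$ and $\Delta=I(M\le C)$. We also observe $Z$ if $\Delta=1$, and possibly a partial record otherwise. We assume the following throughout.

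**(A)** In each arm, $C$ is independent of $Z$, and $G(s)=\Pr(C\ge s)$ satisfies $G(\tau)\ge\eta$ for a known $\eta>0$.

The censoring laws are unknown and may differ between arms. The laws $P$ and $Q$ are arbitrary.

A *win rule* is a Borel function $w:\mathcal Z^2\to[0,1]$, scaled so that $\inf w=0$ and $\sup w=1$. It scores a treated outcome $x$ against a control outcome $y$. The *guaranteed benefit* is
$$
\theta=\theta(P,Q)=\inf\{E\,w(X,Y):X\sim P,\ Y\sim Q\},
$$
where the infimum is over all joint laws. If $w$ indicates a win, $\theta$ is the fraction of patients who must benefit, however their potential outcomes are linked.

**Remark 1.** If wins, ties and losses score $1$, $1/2$ and $0$, then $2\theta-1$ and $\theta/(1-\theta)$ are the sharp lower bounds on the individual net benefit and win odds. Sharp upper bounds are obtained from the rule $1-w$.

### 2.1 Estimating the guaranteed benefit

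In the treatment arm, let $\widehat G$ be the left-continuous Kaplan–Meier estimator of $G$, with completions preceding censorings at tied times. Put
$$
W_i=\frac{\Delta_i}{\max\{\widehat G(M_i),\eta\}},\qquad
\widehat P=\frac{\sum_iW_i\delta_{Z_i}}{\sum_iW_i}.
$$
If no record is complete, let $\widehat P$ be a fixed point mass. Define $\widehat Q$ likewise. The estimator is $\widehat\theta=\theta(\widehat P,\widehat Q)$, the value of a transportation linear program.

### 2.2 The matching gaps of a rule

We say that pairs $(x_1,y_1),\dots,(x_k,y_k)$ have *gap* $\gamma\ge0$ if, for every permutation $\sigma$,
$$
\sum_{j}w(x_{\sigma(j)},y_j)\ \ge\ \sum_jw(x_j,y_j)+\gamma\,\#\{j:\sigma(j)\ne j\}. \tag{1}
$$
Thus any re-pairing raises the total score by at least $\gamma$ per patient moved. For $k\ge2$, let $\gamma_k$ be the supremum of the gaps of $k$ pairs, and set $\gamma_1=1$. This sequence is nonincreasing. Define
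$$
\rho_n=\max_{1\le k\le n}\gamma_k\sqrt{k/n}.
$$

**Remark 2.** The gaps quantify the tropical rank of Develin, Santos and Sturmfels (2005), which is the largest $k$ with $\gamma_k>0$. For a win indicator, pairs with gap one form an induced matching in the graph of non-wins.

## 3 Inference for an Arbitrary Win Rule

Let $R_n=\inf_T\sup E|T-\theta|$ be the minimax risk. The infimum is over all estimators, including those that use partial records. The supremum is over all $P$, $Q$ and censoring laws satisfying (A). Below, $c,c'$ are positive absolute constants and $K$ depends only on $\eta$. Their values may change between occurrences, and none depends on the rule.

**Theorem 1.** *Under (A), for every win rule and every $n\ge2$,*
$$
c\max_{1\le k\le n}\frac{\gamma_k}{(\log 2k)^{5/2}}\sqrt{\frac kn}
\ \le\ R_n\ \le\ \sup E|\widehat\theta-\theta|\ \le\ K\rho_n(\log n)^{3/2}.
$$
*Hence the maximum risk of $\widehat\theta$ is at most $K(\log n)^4R_n$. Moreover $R_n\ge c\lim_k\gamma_k$, and $R_n\to0$ if and only if $\gamma_k\to0$. The lower bounds also hold without censoring.*

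**Remark 3.** Some logarithm is necessary. For $w=I(x\ne y)$ on $n$ points without censoring, $\rho_n=1$, while the minimax error is $O\{(\log n)^{-1/2}\}$ (Jiao, Han and Weissman, 2018).

For a confidence bound we use the sample-splitting idea of Ji, Lei and Spector (2023). Split each arm into halves, giving $(\widehat P_1,\widehat Q_1)$ and $(\widehat P_2,\widehat Q_2)$. Let $y_j$ be the support points of $\widehat Q_1$. Choose numbers $h_j$ with minimum zero to maximize $\widehat P_1f-\sum_j\widehat Q_1\{y_j\}h_j$, where $f(x)=\min_j\{w(x,y_j)+h_j\}$. Call the resulting function $\widehat f$, and put
$$
\widehat g(y)=\inf_{x\in\mathcal Z}\{w(x,y)-\widehat f(x)\},\qquad
\widehat\theta_\alpha=\widehat P_2\widehat f+\widehat Q_2\widehat g-\frac{K_0}{\alpha\sqrt n}.
$$

**Theorem 2.** *Under (A), there is $K_0$ depending only on $\eta$ such that, for every win rule, all $P,Q$, all $n\ge2$ and all $\alpha\in(0,1)$,*
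$$
\Pr(\widehat\theta_\alpha\le\theta)\ge1-\alpha,\qquad
E|\widehat\theta_\alpha-\theta|\le K\{\rho_n(\log n)^{3/2}+\alpha^{-1}n^{-1/2}\}.
$$

For rules that declare wins, ties and losses, one integer suffices. Set $B=1$ if $w$ has range $\{0,1\}$, and $B=2$ if it has range $\{0,1/2,1\}$. Define the *width* of the rule by
$$
\kappa=\sup\{k:\gamma_k\ge1/B\}.
$$
For a win indicator, $\kappa$ is the size of the largest group in which nobody beats his or her own control outcome, but everybody beats the control outcomes of all the others.

**Theorem 3.** *Assume (A), and let $B\in\{1,2\}$.*

*(a) If $\kappa=\infty$, then $R_n\ge c$ for all $n$. If $\kappa\le n$, then*
$$
\frac{c}{(\log2\kappa)^{5/2}}\sqrt{\frac\kappa n}\ \le\ R_n\ \le\ \sup E|\widehat\theta-\theta|\ \le\ K\sqrt{\frac\kappa n}.
$$

*(b) Let $B=1$ and $\pi_t=\iint w\,dP\,dQ$. If $\kappa<\infty$, then $\theta\ge1-\{2\kappa(1-\pi_t)\}^{1/2}$. With $1/\infty=0$, the number $\pi^*=\sup\{\pi_t:\theta=0\}$ satisfies*
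$$
1-1/\kappa\ \le\ \pi^*\ \le\ 1-1/(2\kappa).
$$

For any win indicator, the following three properties are therefore equivalent:

- Exceeding some win probability below one proves that some patients benefit.
- The guaranteed benefit can be estimated uniformly consistently.
- It can be estimated uniformly at the root-$n$ rate.

## 4 Hierarchical Rules with Equivalence Margins

Write $x\succ y$ if, for some $l$, we have $x_l>y_l+\zeta_l$ and $|x_j-y_j|\le\zeta_j$ for all $j<l$. This is the rule of Cui et al. (2025). Let $\kappa_W$ be the width of $I(x\succ y)$, and let $\kappa_{NB}$ be the width of the score in Remark 1.

**Theorem 4.**

*(a) Let $\mathcal Z=\{0,1,\dots,\tau\}^L$, with integer margins and integer $\tau\ge\max(1,3\sum_l\zeta_l)$. Then*
$$
\kappa_W=\prod_{l<L}(2\zeta_l+1),\qquad \kappa_W\le\kappa_{NB}\le2\kappa_W.
$$

*(b) Let $\mathcal Z=[0,\tau]^L$, with all $\zeta_l<\tau$. If $\zeta_l=0$ for all $l<L$, then $\kappa_W=1$ and $\kappa_{NB}\le2$. Otherwise both widths are infinite.*

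*(c) Let $\mathcal Z=[0,\tau]^L$. Draw the margins independently from continuously differentiable densities with compact support in $(0,\tau)$, and let $w(x,y)$ be the probability that $x\succ y$. Then $\gamma_k\asymp k^{-2/L}$ and $\rho_n\asymp n^{-\min(1/2,\,2/L)}$, with constants depending on the rule.*

In continuous time, one fixed positive margin before the last endpoint thus rules out uniformly consistent estimation of $\theta$. Part (c) offers an alternative when stakeholders disagree about the margins. Averaging over a smooth distribution of margins gives a rule whose guaranteed benefit is estimable at nearly the root-$n$ rate for up to four endpoints.

## 5 Example

Cui et al. (2025) analyze the JAVELIN Renal 101 trial with overall survival first and progression-free survival second. They use a 24-month horizon and consider two-month margins. We compute the width of this rule, using no patient data.

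With times in days, take $\tau=730$ and $\zeta_1=\zeta_2=60$. Then $\kappa_W=121$. There is a population with $\pi_t=120/121$ and $\pi_c=0$ in which every patient's two outcomes are tied. Recording times in months gives $\kappa_W=5$. Keeping a margin only for progression gives $\kappa_W=1$.

These values are unchanged if progression-free survival must not exceed overall survival. Indeed, adding $2\zeta_1+\zeta_2$ to the first coordinates of the configuration in Appendix D enforces this constraint, and the points remain in range because $5\zeta_1+\zeta_2\le\tau$.

## 6 Discussion

Under independent common censoring, a single procedure is nearly minimax for the guaranteed benefit under every win rule. Its worst-case accuracy is a property of the rule and can be assessed before a trial begins.

The results are worst cases over all outcome distributions, and smooth or parametric submodels may allow better rates. The constants and the powers of the logarithms have not been optimized, so the bounds are not sample size formulas. Endpoint-specific and covariate-dependent censoring are not covered by the upper bounds. Our lower bounds concern $\theta$ and do not affect inference for $\pi_t$ and $\pi_c$.

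## Appendix A. Upper bounds

**Lemma 1.** *For $k\ge2$, the pairs $(x_j,y_j)$ have gap $\gamma$ if and only if there are numbers $s_1,\dots,s_k$ such that*
$$
A_{ij}:=w(x_i,y_j)-w(x_j,y_j)-s_i+s_j\ge\gamma\qquad(i\ne j). \tag{2}
$$
*In that case $|s_i-s_j|\le1-\gamma$, $A_{ii}=0$ and $A_{ij}\le2$. If $\gamma$ and the values of $w$ are multiples of $1/B$, the $s_i$ can be chosen so too.*

*Proof.* Give the arc $j\to i$ length $w(x_i,y_j)-w(x_j,y_j)-\gamma$. Condition (1) says that no directed cycle has negative length. Summing (2) around a cycle gives this condition. Conversely, take $s_i$ to be the least length of a path ending at $i$, allowing the empty path. The remaining claims follow from this choice, (2) and $0\le w\le1$. ∎

Let $\mathcal F$ consist of the functions $x\mapsto\min_{j\le r}\{w(x,y_j)+h_j\}$, with $r$ finite, $y_j\in\mathcal Z$ and $\min_jh_j=0$. They take values in $[0,1]$. Define $\mathcal F'$ in the same way with the arguments of $w$ exchanged. For finitely supported laws, linear programming duality gives
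$$
|\theta(P_1,Q_1)-\theta(P_2,Q_2)|\le\|P_1-P_2\|_{\mathcal F}+\|Q_1-Q_2\|_{\mathcal F'}, \tag{3}
$$
where $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|$.

For Theorem 3, restrict the $h_j$ to multiples of $1/B$. The dual constraints are totally unimodular, so (3) still holds. All these classes have Borel parametrizations, so their suprema are universally measurable.

Let $r_n$ be the supremum of $E\sup_f|n^{-1}\sum_i\epsilon_if(z_i)|$ over both classes and all $z_1,\dots,z_n$. Here the $\epsilon_i$ are independent random signs.

**Lemma 2.** *We have $r_n\le c'\rho_n(\log n)^{3/2}$, and $r_n\to0$ if $\gamma_k\to0$. For the restricted classes, $r_n\le c'\sqrt{\kappa/n}$.*

*Proof.* Points $x_1,\dots,x_k$ are $t$-shattered if there are levels $s_i$ with the following property. For each subset of indices, some $f$ has $f(x_i)\le s_i$ on the subset and $f(x_i)\ge s_i+t$ off it. Let $v(t)$ be the supremum of such $k$.

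Take the function belonging to the subset $\{j\}$, and let $(y_j,h_j)$ attain its minimum at $x_j$. Then
$$
w(x_j,y_j)+h_j\le s_j,\qquad w(x_i,y_j)+h_j\ge s_i+t\quad(i\ne j).
$$
So (2) holds and $\gamma_k\ge t$. The same applies to $\mathcal F'$, because (1) is symmetric in the two arms. If $t>\rho_n$, then $t>\gamma_n$. Hence $v(t)<n$, and so $v(t)\le n\rho_n^2/t^2$.

Mendelson and Vershynin (2003, Theorem 1) show that a class bounded by one has $L^2(\mu)$ covering numbers satisfying $\log N(t)\le c'v(ct)\log(2/t)$, for every probability measure $\mu$ and $0<t<1$. Dudley's entropy bound therefore gives, for $0\le\delta\le1$,
$$
r_n\le c'\Big[\delta+n^{-1/2}+n^{-1/2}\int_\delta^1\{v(ct)\log(2/t)\}^{1/2}dt\Big].
$$
Take $\delta=\min(1,2\rho_n/c)$ and use $\rho_n\ge n^{-1/2}$ to obtain the first claim. If $\gamma_k\to0$, then $v(t)$ is finite for each $t>0$. Letting $n\to\infty$ and then $\delta\to0$ gives the second.

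For the restricted classes, round the levels down to multiples of $1/B$. Any $t$-shattered set is then $1/B$-shattered, so $v(t)\le\kappa$ for all $t>0$. Take $\delta=0$. ∎

**Lemma 3.** *Let $\widetilde P=n^{-1}\sum_i\Delta_i\delta_{Z_i}/G(M_i)$. Then $E\|\widehat P-\widetilde P\|_1\le Kn^{-1/2}$, where $\|\cdot\|_1$ is the total variation norm.*

*Proof.* Condition on $Z_1,\dots,Z_n$, fix $i$, and let $N_i=\#\{j:M_j\ge M_i\}$. For $s<M_i$, the number $Y(s)$ at risk of censoring is at least
$$
Y_*=\#\{j:M_j\ge M_i,\ C_j\ge\tau\}\sim\mathrm{Bin}\{N_i,G(\tau)\}.
$$
Let $G^*$ be $G$ stopped when the risk set empties, and let $\Lambda$ be the cumulative censoring hazard. By the Kaplan–Meier martingale representation (Gill, 1980), $\widehat G(M_i)/G^*(M_i)-1$ has second moment at most
$$
\eta^{-2}E\int_{[0,M_i)}\frac{I(Y>0)}{Y}\,d\Lambda
\le\eta^{-2}\log(1/\eta)\,E\frac{2}{1+Y_*}\le\frac K{N_i}.
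$$
Also $G^*(M_i)=G(M_i)$ unless $Y_*=0$, which has probability at most $(1-\eta)^{N_i}$. Thus $E|\widehat G(M_i)-G(M_i)|\le KN_i^{-1/2}$.

Put $\bar P=n^{-1}\sum_iW_i\delta_{Z_i}$. We have $|W_i-\Delta_i/G(M_i)|\le\eta^{-2}|\widehat G(M_i)-G(M_i)|$ and $\sum_iN_i^{-1/2}\le2\sqrt n$. Hence $E\|\bar P-\widetilde P\|_1\le Kn^{-1/2}$. Finally,
$$
\|\widehat P-\widetilde P\|_1\le2\|\bar P-\widetilde P\|_1+|\widetilde P(\mathcal Z)-1|,
$$
and the last term has mean at most $(n\eta)^{-1/2}$. ∎

**Proof of the upper bounds in Theorems 1 and 3(a).** For each $f$, $\widetilde Pf$ is unbiased for $Pf$. Symmetrization, the contraction principle and Lemma 3 give
$$
E\|\widehat P-P\|_{\mathcal F}+E\|\widehat Q-Q\|_{\mathcal F'}\le K(r_n+n^{-1/2}). \tag{4}
$$
The same bound holds for uncensored empirical laws.

Draw $n$ auxiliary pairs from a coupling whose mean score is at most $\theta+n^{-1/2}$. Let $P',Q'$ be their empirical marginals, and put $\theta'=\theta(P',Q')$. Since $\theta'$ is at most the average score of these pairs, $E(\theta'-\theta)_+\le2n^{-1/2}$. The expectation of an optimal empirical coupling is a coupling of $P$ and $Q$, so $E\theta'\ge\theta$. Therefore $E|\theta'-\theta|\le4n^{-1/2}$.

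Applying (3) and (4) to $\widehat\theta-\theta'$ gives $E|\widehat\theta-\theta|\le K(r_n+n^{-1/2})$. Now use Lemma 2. ∎

**Proof of Theorem 2.** The functions $\widehat f,\widehat g$ are universally measurable, are bounded by one, and satisfy $\widehat f(x)+\widehat g(y)\le w(x,y)$. So $\theta^\circ=P\widehat f+Q\widehat g\le\theta$. Given the first halves, Lemma 3 and the variance bound for a sample mean give
$$
E|\widehat P_2\widehat f+\widehat Q_2\widehat g-\theta^\circ|\le K_0n^{-1/2}.
$$
Markov's inequality proves coverage.

Since $\widehat g(y_j)\ge-h_j$, duality gives
$$
0\le\theta-\theta^\circ\le\theta-\theta(\widehat P_1,\widehat Q_1)+(\widehat P_1-P)\widehat f+(\widehat Q_1-Q)\widehat g.
$$
In the expectation of the last term we may replace $Q$ by an independent empirical law $Q'$ of $n$ draws. On any finite set, $\widehat g$ is a limit of members of $\mathcal F'$ plus constants. That expectation is therefore at most $E\|\widehat Q_1-Q'\|_{\mathcal F'}$.

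Since $nr_n$ is nondecreasing, $r_m\le3r_n$ for both half-sample sizes $m$. The preceding proof now gives $E(\theta-\theta^\circ)\le K(r_n+n^{-1/2})$, and Lemma 2 finishes the argument. ∎

## Appendix B. Lower bounds

Moment-matched priors are a standard tool for nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). They are normally used by evaluating the functional under two priors, which we cannot do for an arbitrary rule. Instead we join a prior with many small perturbations to one with a few large perturbations by $O(\log k)$ steps. Each step either cannot lower the mean transport cost or is statistically undetectable. The cost then has to be bounded only at the two ends.

Censoring can be simulated, so assume uncensored data. Fix an estimator with maximum risk $R$.

### B.1 Reduction to a matrix

Changing one argument of $w$ can change its value by at least $1/3$. Put a two-point law in that arm and a point mass in the other. Estimating $\theta$ then amounts to estimating a binomial proportion, so
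$$
R\ge cn^{-1/2}. \tag{5}
$$

Fix $k\ge2$ pairs with gap $\gamma>0$, and take $A$ from Lemma 1. For probability vectors $p,q$, let $\theta_A(p,q)$ be the optimal transport cost for $A$. Then
$$
\theta\Big(\sum_ip_i\delta_{x_i},\sum_jq_j\delta_{y_j}\Big)=\theta_A(p,q)+\sum_ip_is_i+\sum_jq_j\{w(x_j,y_j)-s_j\}.
$$
Suppose $q$ is known and we have $n$ draws from $p$. Simulate the control arm and estimate $\sum_ip_is_i$ by its sample mean. After clipping, this gives an estimator $T_0\in[0,2]$ with
$$
E|T_0-\theta_A(p,q)|\le R+n^{-1/2}\le c'R. \tag{6}
$$

For nonnegative vectors $\mu,\nu$, with total masses $|\mu|,|\nu|$, define
$$
\Phi(\mu,\nu)=\max\{\mu\cdot f-\nu\cdot h:\ f,h\in[0,2]^k,\ f_i-h_j\le A_{ij}\text{ for all }i,j\}.
$$
This function is convex, positively homogeneous and $2$-Lipschitz in $\mu$ for $\|\cdot\|_1$.

It equals $\theta_A$ on probability vectors. To see this, take an optimal dual pair with $f_i=\min_j(A_{ij}+h_j)$, $h_j=\max_i(f_i-A_{ij})$ and $\min_jh_j=0$. Both vectors then lie in $[0,2]^k$.

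We have $\Phi(\nu,\nu)=0$, and $f_i=h_i=\gamma I(\mu_i>\nu_i)$ is feasible. Hence
$$
\gamma\sum_i(\mu_i-\nu_i)_+\le\Phi(\mu,\nu)\le2\|\mu-\nu\|_1. \tag{7}
$$

### B.2 A merging inequality

The exchange argument below is of the kind used in discrete convex analysis (Murota, 2003). Let $e_i$ be the $i$th unit vector.

**Lemma 4.** *Fix $\mu,\nu,i$, and let $\varphi(a,b)=\Phi(\mu+ae_i,\nu+be_i)-\Phi(\mu,\nu)$. If $|u|\le b$, then*
$$
\varphi(b+u,b)+\varphi(b,b)\le\varphi(2b+u,2b).
$$

*Proof.* Let $z=(f,h)$ and $z'=(f',h')$ be maximizers for the increments $(b+u,b)$ and $(b,b)$. Put $d=f_i-h_i$ and $d'=f_i'-h_i'$. It suffices to find a feasible $z^*=(f^*,h^*)$ such that $z+z'-z^*$ is feasible and
$$
2b(f_i^*-h_i^*)+uf_i^*\ge bd+bd'+uf_i. \tag{8}
$$
Indeed, we then use $z^*$ for the increment $(2b+u,2b)$ and $z+z'-z^*$ for the increment $(0,0)$, and add.

If $d'\le d$, take $z^*=z$. Otherwise the interval $H=[h_i'-h_i,\,f_i'-f_i]$ has length $d'-d>0$. Define $\psi(v)=\int_0^vI(r\in H)\,dr$, and let $z^*=z+\psi(z'-z)$ coordinatewise.

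Both $\psi(v)$ and $v-\psi(v)$ are nondecreasing, $1$-Lipschitz and zero at zero. So each coordinate of $z^*$, and each difference of two coordinates, lies between its values at $z$ and $z'$. The same holds for $z+z'-z^*$. Both points are therefore feasible.

Finally, $f_i^*-h_i^*=d'$ and $|f_i^*-f_i|\le d'-d$. The left side of (8) is thus at least $2bd'+uf_i-b(d'-d)$, which equals the right side. ∎

### B.3 Three comparisons of priors

Assume $2\le k\le n$, and put $D=\lceil2\log_2k\rceil$. For a real $m\in[1,k]$ and a finitely supported law $\lambda$ on $[0,1]$, draw $N\sim\mathrm{Poisson}(m)$ atoms. Atom $r$ has a location $I_r$ uniform on $\{1,\dots,k\}$, a mark $t_r\sim\lambda$ and a random sign $\epsilon_r$, all independent. Set
$$
b=\frac1m,\qquad u_r=\epsilon_r\sqrt{\frac{t_r}{2nm}},\qquad
\nu=e_1+\sum_{r\le N}be_{I_r},\qquad \mu=\nu+\sum_{r\le N}u_re_{I_r}.
$$
Note that $|u_r|\le b$. Let $\Psi(m,\lambda)=E\,\Phi(\mu,\nu)$.

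**Lemma 5.**

*(a) If $\lambda'\ge\lambda$ as measures on $(0,1]$, then $\Psi(m,\lambda)\le\Psi(m,\lambda')$.*

*(b) Suppose $m\ge2$ and $\lambda(0,1]\le1/2$. Let $\lambda'$ put mass $2\lambda\{t\}$ at $t/2$ for each $t>0$, and the rest at zero. Then $\Psi(m,\lambda)\le\Psi(m/2,\lambda')$.*

*(c) If $\lambda$ and $\lambda'$ have the same first $D$ moments, then $|\Psi(m,\lambda)-\Psi(m,\lambda')|\le c'R$.*

*Proof.* (a) Couple the marks so that they agree whenever the $\lambda$-mark is positive. The additional perturbations have independent symmetric signs, so Jensen's inequality applies.

(b) Describe an atom by the masses it adds to $\mu$ and $\nu$. The atoms with positive marks have the same intensity measure for $u$ under both priors. Its total mass is at most $m/2$. Add mass at $u=0$ to obtain a measure $\omega$ of total mass $m/2$.

The first prior has atoms $(b+u,b)$ with intensity $\omega(du)$, and further atoms $(b,b)$ with intensity $m/2$. The second has atoms $(2b+u,2b)$ with intensity $\omega(du)$.

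Interpolate these intensities linearly. The counts of the finitely many atom types at each location are independent Poisson variables. For $N_\xi\sim\mathrm{Poisson}(\xi)$ and $F$ of linear growth,
$$
\frac{d}{d\xi}EF(N_\xi)=E\{F(N_\xi+1)-F(N_\xi)\}.
$$
The derivative of $E\Phi$ along the interpolation is therefore
$$
E\int\{\varphi(2b+u,2b)-\varphi(b+u,b)-\varphi(b,b)\}\,\omega(du).
$$
Here $\varphi$ is formed from the current random $(\mu,\nu)$ and an independent uniform location. This derivative is nonnegative by Lemma 4.

(c) Consider an observer who sees $N$, the locations, and a $\mathrm{Poisson}\{2n(b+u_r)\}$ count for each atom. The observer knows $\nu$. Adding an independent $\mathrm{Poisson}(2n)$ count at location $1$ produces independent Poisson counts with means $2n\mu_i$. Their total is at least $n$ except with probability at most $2/n$. In that case a random ordering supplies $n$ independent draws from $\mu/|\mu|$.

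Let $T$ equal $|\nu|T_0$ computed from these draws, or zero if there are too few. Clip $T$ to $[0,2N(2nm)^{-1/2}]$, which contains $\Phi(\mu,\nu)$ by (7). By (6), homogeneity and the Lipschitz bound, under either prior
$$
E|T-\Phi(\mu,\nu)|\le(c'R+4/n)\,E|\nu|+2E\big||\mu|-|\nu|\big|.
$$
Here $E|\nu|=2$ and $E(|\mu|-|\nu|)^2\le1/(2n)$. By (5), the right side is at most $c'R$.

It remains to compare the means of $T$ under the two priors. Put $\xi=2n/m$. Given $N$ and the locations, the counts are independent mixtures of $\mathrm{Poisson}(\xi+v)$ laws, with $v=\epsilon\sqrt{\xi t}$. The likelihood ratios $\mathcal L_v$ relative to $\mathrm{Poisson}(\xi)$ satisfy $E\mathcal L_v\mathcal L_{v'}=\exp(vv'/\xi)$. So the squared $L^2$ distance between the two mixed likelihood ratios is
$$
\sum_{j>D}\frac{\{\int t^j\,d(\lambda-\lambda')\}^2}{(2j)!}\le4^{-D}\le k^{-4}.
$$
The total variation distance for $N$ counts is thus at most $Nk^{-2}$. The two means of $T$ differ by at most $2k^{-2}(2nm)^{-1/2}EN^2\le4n^{-1/2}$. Together with (5), this proves (c). ∎

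### B.4 The chain of priors

Put $J=\lfloor\log_2k\rfloor$ and $a=1/(16D^2J)$. Let $z_0,\dots,z_D$ be the extreme points of the degree-$D$ Chebyshev polynomial rescaled to $[a,1]$. Let $\ell_0,\dots,\ell_D$ be their Lagrange polynomials.

For $0<t<a$, the signs of $\ell_r(t)$ alternate. Hence $\sum_r|\ell_r(t)|$ is the absolute value of that Chebyshev polynomial at $t$, and
$$
\sum_r|\ell_r(t)|\le\cosh(2D\operatorname{artanh}\sqrt a)\le e^{4D^2a}=e^{1/(4J)}. \tag{9}
$$

Let $m_j=k2^{-j}$. For $0\le j\le J$ we construct finitely supported laws $\lambda_j$ on $\{0\}\cup[a/2,1]$, with means at most $(a/4)e^{j/(4J)}$. Start with $\lambda_0=\frac34\delta_0+\frac14\delta_a$. Given $\lambda_j$ with $j<J$, define measures on $(0,1]$ by
$$
\beta_\pm=\sum_r\frac{\delta_{z_r}}{z_r}\int_{(0,a)}t\,\{\ell_r(t)\}_\pm\,\lambda_j(dt),\qquad
\lambda^\sharp=\lambda_j|_{(0,1]}+\beta_-,\qquad
\lambda^\flat=\lambda_j|_{[a,1]}+\beta_+,
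$$
where $\{\cdot\}_\pm$ denotes the positive and negative parts.

For $1\le i\le D$, Lagrange interpolation of $t^{i-1}$ gives $\int t^i\,d(\beta_+-\beta_-)=\int_{(0,a)}t^i\,d\lambda_j$. So $\lambda^\sharp$ and $\lambda^\flat$ share their first $D$ moments. By (9), their common first moment is at most $(a/4)e^{(j+1)/(4J)}\le a/2$.

Their supports lie in $[a/2,1]$ and $[a,1]$, so their masses are at most $1$ and $1/2$, respectively. Complete each to a probability law by adding mass at zero. Obtain $\lambda_{j+1}$ from $\lambda^\flat$ as in Lemma 5(b). This preserves the mean and gives the required support.

Parts (a), (c) and (b) of Lemma 5, in that order, yield
$$
\Psi(m_j,\lambda_j)\le\Psi(m_j,\lambda^\sharp)\le\Psi(m_j,\lambda^\flat)+c'R\le\Psi(m_{j+1},\lambda_{j+1})+c'R. \tag{10}
$$

At the end of the chain $1\le m_J<2$, so (7) gives $\Psi(m_J,\lambda_J)\le2n^{-1/2}$.

At the start, each location has a $\mathrm{Poisson}(1/4)$ number of atoms with positive marks. With probability $e^{-1/4}/8$, there is exactly one and its sign is positive. By (7),
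$$
\Psi(m_0,\lambda_0)\ge\frac{e^{-1/4}}8\,\gamma k\sqrt{\frac a{2nk}}\ge\frac{c\gamma}{D\sqrt J}\sqrt{\frac kn}.
$$
Summing (10) and using (5) gives $\gamma\sqrt{k/n}\le c'DJ^{3/2}R$. Let $\gamma\uparrow\gamma_k$. This proves the first lower bound in Theorem 1, the case $k=1$ being (5).

### B.5 Gaps that do not vanish

Let $0<\gamma<\lim_k\gamma_k$, and apply Section B.1 with a large even $k$ and uniform $q$. Compare $p=q$ with $p$ uniform on a random half of the indices. By (7), $\theta_A$ is zero in the first case and at least $\gamma/2$ in the second.

Given that the $n$ draws are distinct, the sample has the same law in both cases. The total variation distance therefore tends to zero as $k\to\infty$. By (6), $\gamma/2\le2c'R$.

This completes the proof of Theorem 1. The lower bounds in Theorem 3(a) follow by taking $k=\kappa$, or from $\lim_k\gamma_k\ge1/B$ when $\kappa=\infty$. ∎

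## Appendix C. Proof of Theorem 3(b)

Suppose $\kappa<\infty$. Take any coupling with individual win probability $\theta'<1$, and draw $N$ pairs $(X_i,Y_i)$ from it conditionally on no win. Join $i$ and $j$ when $w(X_i,Y_j)=w(X_j,Y_i)=1$.

A clique has gap one, so no clique has more than $\kappa$ vertices. By Turán's theorem there are at most $(1-1/\kappa)N^2/2$ edges. Take expectations and let $N\to\infty$. Two pairs are then unjoined with probability at least $1/\kappa$. By symmetry, $w(X_1,Y_2)=0$ with probability at least $1/(2\kappa)$.

Removing the conditioning gives $1-\pi_t\ge(1-\theta')^2/(2\kappa)$. This proves the bound on $\theta$ and the upper bound on $\pi^*$.

For the lower bound, take any finite $k\le\kappa$. There are $k$ pairs with $w(x_i,y_j)=I(i\ne j)$. Their uniform marginals have $\theta=0$ and $\pi_t=1-1/k$. ∎

## Appendix D. Proof of Theorem 4

**A partial order.** Let $\mathcal K$ be the set of $d\in\mathbb R^L$ in which every negative coordinate is preceded by some coordinate with $d_l>2\zeta_l$. Directly from the definition of a win,
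$$
x\not\succ y\quad\Longleftrightarrow\quad y-x+\zeta\in\mathcal K. \tag{11}
$$

The set $\mathcal K$ is closed under addition. To see this, suppose $d,d'\in\mathcal K$ and $d_j+d_j'<0$. Let $i\le j$ be the first index at which either vector is negative, say $d_i<0$. Some $l<i$ has $d_l>2\zeta_l$. Since $d_l'\ge0$, also $d_l+d_l'>2\zeta_l$.

The first nonzero coordinate of any member of $\mathcal K$ is positive. Hence the relation $x\preceq y$, defined by $y-x\in\mathcal K$, is a translation-invariant partial order. By (11), both scores are nondecreasing in $x$ for this order.

**Widths and antichains.** Take at least two pairs with gap $1/B$. By Lemma 1, the $s_i$ can be chosen to take at most $B$ values. If $i\ne j$ and $s_i=s_j$, then $w(x_i,y_j)>w(x_j,y_j)$, so $x_i\not\preceq x_j$. The width is therefore at most $B$ times the largest size of an antichain in $\mathcal Z$.

Conversely, let $y_1,\dots,y_k\in\mathcal Z$ be an antichain with $x_i=y_i+\zeta\in\mathcal Z$. Then $x_i$ ties with $y_i$, and by (11) it beats every other $y_j$. Both widths are then at least $k$.

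**(a)** Two grid points are comparable if their $l$th coordinates are congruent modulo $2\zeta_l+1$ for every $l<L$. So an antichain has at most $\prod_{l<L}(2\zeta_l+1)$ points. This size is attained by
$$
y_l\in\{0,\dots,2\zeta_l\}\quad(l<L),\qquad y_L=\sum_{l<L}(2\zeta_l-y_l).
$$
Indeed, the difference of two distinct such points has a negative coordinate, and its $l$th coordinate is at most $2\zeta_l$ for $l<L$. The condition on $\tau$ keeps $y+\zeta$ in $\mathcal Z$.

**(b)** If $\zeta_l=0$ for all $l<L$, then $\preceq$ is the lexicographic order, which is total. If $\zeta_l>0$ for some $l<L$, take $0<b\le\min(2\zeta_l,\tau-\max_j\zeta_j)$. Then $\{ve_l+(b-v)e_L:0\le v\le b\}$ is an infinite antichain whose shift by $\zeta$ lies in $\mathcal Z$.

**(c)** Let $H_l$ be the distribution function of $\zeta_l$, and let $S_l=1-H_l$. Then $w(x,y)=\Omega(x-y)$, where
$$
\Omega(d)=\sum_lH_l(d_l)\prod_{j<l}S_j(|d_j|).
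$$
This function is twice continuously differentiable, with bounded derivatives. Let $\beta$ bound the norm of its Hessian.

For the upper bound, take pairs with gap $\gamma$, and put $v_j=\beta x_j-\nabla\Omega(x_j-y_j)$. Apply (1) to the transposition of $i$ and $j$, and use Taylor's theorem:
$$
2\gamma\le\langle v_i-v_j,\,x_i-x_j\rangle\le\tfrac14\|(x_i+v_i)-(x_j+v_j)\|^2.
$$
The points $x_i+v_i$ lie in a fixed bounded subset of $\mathbb R^L$. Comparing volumes gives $\gamma_k=O(k^{-2/L})$.

For the lower bound, note that $\Omega(d)=1-\prod_lS_l(d_l)$ on the positive orthant. Put $u_l=(\log S_l)'$ where $S_l>0$. Where all $u_l'\ne0$, the Hessian determinant is a nonzero multiple of $1+\sum_lu_l^2/u_l'$.

For each $l$ there is a point of $(0,\tau)$ with $|u_l'|>Lu_l^2$. Otherwise, since $u_l=0$ near zero, Grönwall's inequality would force $u_l\equiv0$. So the Hessian is nonsingular at some $d_0\in(0,\tau)^L$.

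Choose interior points $x_0,y_0$ with $x_0-y_0=d_0$, and put
$$
s(x)=\langle\nabla\Omega(d_0),x\rangle-(1+\beta/2)\|x-x_0\|^2.
$$
For $x$ near $x_0$, the inverse function theorem gives $y(x)\in\mathcal Z$ with $\nabla\Omega\{x-y(x)\}=\nabla s(x)$. The function $w\{\cdot,y(x)\}-s$ has Hessian at least $2I$ and is stationary at $x$.

With $y_j=y(x_j)$ and $s_i=s(x_i)$, the matrix in (2) therefore satisfies $A_{ij}\ge\|x_i-x_j\|^2$. A grid of $k$ points in a fixed small ball around $x_0$ gives a gap of order $k^{-2/L}$. The order of $\rho_n$ follows. ∎

## References

Buyse M (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. *Stat Med* 29.

Cai TT, Low MG (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann Statist* 39.

Côté B, Wang R (2026). Probability of worthwhile effect of monotone-response treatments. arXiv:2607.14414.

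Cui Y, Huang B, Dong G, Uozumi R, Tian L (2025). An IPCW adjusted win statistics approach in clinical trials incorporating equivalence margins to define ties. arXiv:2506.03050.

Develin M, Santos F, Sturmfels B (2005). On the rank of a tropical matrix. In *Combinatorial and Computational Geometry*, MSRI Publications 52.

Even M, Josse J (2025). Rethinking the win ratio: a causal framework for hierarchical outcome analysis. arXiv:2501.16933.

Fan Y, Park SS (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26.

Fang X, Li F (2026). Doubly robust win statistics for hierarchical survival endpoints in individual- and cluster-randomized trials. arXiv:2611.05853.

Gill RD (1980). *Censoring and Stochastic Integrals*. Mathematical Centre Tracts 124.

Hand DJ (1992). On comparing two treatments. *Am Stat* 46.

Hundrieser S, Staudt T, Munk A (2024). Empirical optimal transport between different measures adapts to lower complexity. *Ann Inst H Poincaré Probab Statist* 60.

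Ji W, Lei L, Spector A (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Jiao J, Han Y, Weissman T (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans Inform Theory* 64.

Kato K, Wang B (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.

Lepski O, Nemirovski A, Spokoiny V (1999). On estimation of the $L_r$ norm of a regression function. *Probab Theory Related Fields* 113.

Li Z (2026). Semiparametric inference for marginal win odds with censored time-to-event outcomes. arXiv:2611.14785.

Makarov GD (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab Appl* 26.

Manole T, Niles-Weed J (2024). Sharp convergence rates for empirical optimal transport with smooth costs. *Ann Appl Probab* 34.

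Mendelson S, Vershynin R (2003). Entropy and the combinatorial dimension. *Invent Math* 152.

Murota K (2003). *Discrete Convex Analysis*. SIAM.

Niles-Weed J, Rigollet P (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28.

Pocock SJ, Ariti CA, Collier TJ, Wang D (2012). The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. *Eur Heart J* 33.
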